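# Nonmonotone line search with random trial steps and convergence to global minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonmonotone line searches are commonly believed to improve the chances of finding a global minimizer. We examine this belief for steepest descent with Armijo backtracking, a nonmonotone tolerance $\varepsilon_k$ of order $k^{-a}$, and the usual maximum or average reference values. The only random element is the first trial length, whose logarithm has polynomial tails. The objective is a generic coercive $C^3$ function on $\mathbb R^n$ whose gradient is Lipschitz and bounded away from zero at infinity. If $0<a<2/n$, the iterates converge almost surely to the global minimizer from every nonstationary starting point. If the line search is accurate enough relative to the condition numbers at the nonglobal local minimizers, then $0<a<2$ suffices in every dimension. For such line searches the exponent 2 is sharp. On an open set of problems the method is trapped with positive probability when $a\ge2$, and also when $\varepsilon_k=0$, whatever the finite memory of the rule. The tolerance does not act by letting the iterates climb barriers. It keeps the gradient direction from collapsing permanently onto one line.

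**Key words:** nonmonotone line search, steepest descent, global optimization, random step size, sample average approximation

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge2, \tag{1}$$

where $f$ is smooth and may have many local minimizers. A motivating example is a sample average $f=\hat f_{N_{\max}}$, where $\hat f_N(x)=\frac1N\sum_{i=1}^NF(x,\xi_i)$.

A nonmonotone line search accepts some steps that increase $f$. It may compare the trial value with the maximum of recent values [9], compare it with an average of past values [18], or add a vanishing tolerance $\varepsilon_k$ [13]. The theory of these rules guarantees stationarity, but they are also believed to favor global minimizers. Krejić and Krklec Jerinkić [11] combined all three devices with a variable sample size and put this belief to a test. Their experiments did not support it, and they left the question open.

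Some further ingredient is needed for a guarantee. If the step sizes are bounded and the total tolerance is small, a run started near a nondegenerate local minimizer stays near it, as in the capture theorem [3]. The classical stochastic guarantees of global optimality use random moves that span the whole space, as in random search [16] and annealing [7, 10]. We keep the exact steepest descent direction and randomize one scalar, the length from which backtracking starts.

Let $\beta$ be the backtracking factor, $\eta$ the Armijo constant, and $\varepsilon_k=\bar\varepsilon(k+1)^{-a}$. Assumptions A1–A3 below specify the smoothness and growth of $f$, an explicit generic condition, and the law of the trial lengths. Under these assumptions we prove the following.

- If $0<a<2/n$, the iterates converge almost surely to the global minimizer, for all $\beta\in(0,1)$ and $\eta\in(0,1/2)$.
- Suppose that $\beta(1-\eta)>\kappa/(\kappa+1)$ for the Hessian condition number $\kappa$ at each nonglobal local minimizer. Then $0<a<2$ suffices. This range contains the summable tolerance of order $k^{-1.1}$ used in [11].
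- Suppose in addition that, at one of these minimizers, the line along the leading Hessian eigenvector contains no other point of equal or lower value. Then the guarantee fails for $a\ge2$ and for $\varepsilon_k=0$.

All three statements hold with or without the reference values of [9, 18]. For this method the belief is therefore correct for a slowly decaying tolerance, while finite memory alone gives no such guarantee.

The exponent 2 has the following origin. Near a local minimizer, an accurate line search makes the iterates oscillate along the leading eigenvector with amplitude $\sqrt{\varepsilon_k}$. Third derivatives keep the other coordinates at size $\varepsilon_k$. With probability about $\sqrt{\varepsilon_k}$, up to logarithms, a step cancels the leading coordinate down to that size. All coordinates are then comparable, and $n$ further steps can turn the gradient in any direction. These opportunities recur forever when $a<2$.

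The closest earlier work on nonmonotone rules is [8], which proposes a Metropolis-type rule for leaving local minimizers and proves bounds for stationarity. Avoidance of saddle points is proved in [12] for small fixed steps and in [14] for a modified Armijo search. Random step sizes were used to speed up convex minimization in [2, 15]. Several ingredients of our proofs are familiar. The collapse of steepest descent directions goes back to Akaike [1]. Cancelling an eigencomponent by a step equal to the reciprocal eigenvalue is classical, see [5]. Oscillation along the leading eigenvector and its coupling through third derivatives are central in [4], and nonmonotone searches with large steps are studied in [6]. We know of no earlier theorem giving convergence to a global minimizer of a generic multimodal function when every step follows the exact negative gradient.

Section 2 defines the method, and Section 3 proves convergence to a stationary point. Section 4 shows that this point is the global minimizer. Section 5 proves that the exponent 2 is sharp.

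## 2 The algorithm

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $p_k=-g_k/\|g_k\|$. A step length $t$ is accepted if

$$f(x_k+tp_k)\le\tilde C_k+\varepsilon_k-\eta t\|g_k\|. \tag{2}$$

This is rule (23) of [11] for the steepest descent direction. The reference value $\tilde C_k$ is one of the following.

- The current value $\tilde C_k=f_k$.
- The maximum $\tilde C_k=\max\{f_l:\max\{k-M+1,0\}\le l\le k\}$, with $M$ fixed.
- The value $\tilde C_k=\max\{D_k,f_k\}$, where $D_0=f_0$ and $D_{k+1}=(1-\omega_k)D_k+\omega_kf_{k+1}$. The weights satisfy $\omega_k\in[\omega,1]$ for a fixed $\omega>0$.

The third choice covers (8)–(10) of [11] with $\eta_{\max}<1$. Put $M=1$ in the first and third cases, and $\omega=1$ in the first two. The only properties that we use are

$$f_k\le\tilde C_k,\qquad \tilde C_{k+1}\le\max\{\tilde C_k,f_{k+1}\}\le\tilde C_k+\varepsilon_k, \tag{3}$$

$$\tilde C_{k+M}\le\max\{m,(1-\omega)\tilde C_k+\omega m\}\quad\text{whenever } f_{k+1},\dots,f_{k+M}\le m. \tag{4}$$

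**ALGORITHM 1.**

**S0** Input parameters: $x_0$ with $g_0\ne0$, $\beta\in(0,1)$, $\eta\in(0,1/2)$, and $\varepsilon_k\ge0$. Set $k=0$.

**S1** Draw a trial length $r_k>0$ independently of the past.

**S2** Let $t_k$ be the first of $r_k,\beta r_k,\beta^2r_k,\dots$ that satisfies (2).

**S3** Set $x_{k+1}=x_k+t_kp_k$, update the reference value, increase $k$ by one and return to S1.

We put $\alpha_k=t_k/\|g_k\|$ and $G_\alpha(x)=x-\alpha\nabla f(x)$, so that $x_{k+1}=G_{\alpha_k}(x_k)$. The history before $r_k$ is drawn is denoted by $\mathcal F_k$. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on the iteration or on the state of the algorithm.

**A 1.** *The function $f$ is $C^3$, its gradient is $L$-Lipschitz, $f(x)\to\infty$ as $\|x\|\to\infty$, and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$.*

**A 2.** *The stationary points are nondegenerate and have distinct function values. At each of them other than the global minimizer $x^*$, the Hessian has simple eigenvalues, and its unit eigenvectors satisfy $\nabla^3f[u_i,u_j,u_j]\ne0$ for all $i,j$.*

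Under A1–A2 there are finitely many stationary points. Among functions satisfying A1, those satisfying A2 form an open dense set for the uniform distance of derivatives up to order three. Openness follows from the implicit function theorem. For density, a small linear term, cut off outside a large ball, makes all stationary points nondegenerate by Sard's theorem. Small constant, quadratic and cubic terms, cut off near each stationary point, then give the other conditions.

**A 3.** *The $r_k$ are identically distributed. The density $\varphi$ of $\log r_k$ satisfies $c(1+|s|)^{-b}\le\varphi(s)\le C(1+|s|)^{-b}$ for some $b>2$.*

For example, $\log r_k$ may have Student's distribution with two degrees of freedom. Since $r_k$ has a density, under A1–A3 almost surely no iterate is stationary.

**Lemma 2.1.** *Suppose that A1 holds. A length $t$ is accepted if $t\le\|g_k\|/L$ or $t\le\sqrt{2\varepsilon_k/L}$. Moreover,*

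$$t_k\ge\min\Big\{r_k,\ c\Big(\|g_k\|+\sqrt{\tilde C_k-f_k+\varepsilon_k}\Big)\Big\}. \tag{5}$$

**Proof.** We have $f(x_k+tp_k)\le f_k-t\|g_k\|+Lt^2/2$. Hence (2) holds whenever
$$Lt^2/2\le(1-\eta)t\|g_k\|+\tilde C_k-f_k+\varepsilon_k.$$
This gives the first statement. For the second, either $t_k=r_k$ or the length $t_k/\beta$ was rejected. ■

## 3 Convergence to a stationary point

The steps are unbounded and the tolerance need not be summable, so we give a probabilistic convergence proof. We use Lévy's conditional Borel–Cantelli lemma [17, Theorem 12.15]: if events $E_i$ are adapted to a filtration $(\mathcal G_i)$, then almost surely on $\{\sum_iP(E_i\mid\mathcal G_{i-1})=\infty\}$ infinitely many of them occur.

**Lemma 3.1.** *Suppose that A1–A3 hold. For every $\zeta>0$ there are $d,p>0$ such that*
$$P(\tilde C_{k+M}\le\tilde C_k-d\mid\mathcal F_k)\ge p$$
*whenever $\|g_k\|\ge\zeta$ or $\tilde C_k-f_k\ge\zeta$.*

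**Proof.** Put $d_0=\min\{\zeta,\zeta^2/(4L)\}$ and choose $\rho>0$ with $ML\rho^2\le d_0$. An iteration with trial length at most $\rho$ raises $f$ by at most $L\rho^2/2$.

If $\|g_k\|\ge\zeta$, require $r_k\in[\zeta/(2L),\zeta/L]$. This length is accepted and lowers $f$ by at least $\zeta^2/(4L)$. Otherwise require $r_k\le\rho$. In both cases require the next $M-1$ trial lengths to be at most $\rho$. These requirements have probability bounded away from zero, and they give $f_{k+1},\dots,f_{k+M}\le\tilde C_k-d_0/2$. Now apply (4). ■

**Theorem 3.1.** *Suppose that A1–A3 hold and $\varepsilon_k=\bar\varepsilon(k+1)^{-a}$ with $\bar\varepsilon,a>0$. Then almost surely $x_k$ converges to a stationary point $\bar x$, and $\tilde C_k\to f(\bar x)$.*

**Proof.** Let $V$ be the finite set of stationary values. By A1, a point with a small gradient has a value close to $V$. Thus Lemma 3.1 applies, with fixed $d$ and $p$, whenever $\tilde C_k$ is at a fixed positive distance from $V$.

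Let $J$ be a compact interval with rational endpoints, disjoint from $V$, and shorter than the corresponding $d$. The probability that the reference value stays in $J$ from iteration $k$ to iteration $k+M\lceil\log^2k\rceil$ is at most $(1-p)^{\log^2k}$. This is summable in $k$. By (3), an upward crossing of $J$ that starts at iteration $k$ spends at least $|J|/\varepsilon_k-1$ consecutive iterations in $J$. Hence almost surely each such $J$ is crossed upward only finitely often, and $\tilde C_k$ has a limit in $\mathbb R\cup\{+\infty\}$.

If $\tilde C_k\ge\max V+1$ and $k$ is large, then
$$E[\tilde C_{k+M}\mid\mathcal F_k]\le\tilde C_k+M\varepsilon_k-pd\le\tilde C_k.$$
For each large $q$, the sequence $(\tilde C_{q+iM})_i$, stopped when it falls below $\max V+1$, is therefore a supermartingale bounded from below. So the limit of $\tilde C_k$ is finite.

Apply Lévy's lemma to each residue class modulo $M$. If the hypothesis of Lemma 3.1 held infinitely often for some $\zeta$, the reference value would drop by $d$ infinitely often, contradicting its convergence. Thus $g_k\to0$ and $\tilde C_k-f_k\to0$. Since stationary values are distinct, $x_k$ converges. ■

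We next fix notation near a nondegenerate stationary point $\bar x$. Choose coordinates so that $\bar x=0$, $f(0)=0$ and
$$A=\nabla^2f(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1\le\dots\le\lambda_n.$$
The coordinates of $x$ are $[x]_i$, and $\Pi$ is the projection onto the span of the eigenvectors with negative eigenvalues. Write $\nabla f(x)=Ax+q(x)$. For a small fixed $R\le1/L$ and $\|x\|\le R$,

$$\|q(x)\|\le C\|x\|^2,\qquad c\|x\|\le\|\nabla f(x)\|\le L\|x\|,\qquad c\|x\|^2-C\|\Pi x\|^2\le f(x)\le C\|x\|^2. \tag{6}$$

Put $Y_k=\max\{\tilde C_k,0\}$. We call the state at iteration $k$ *local* if $\|x_k\|\le R$ and $Y_k\le1$.

**Lemma 3.2.** *Suppose that A1 and A3 hold and $\varepsilon_k\le\bar\varepsilon_k:=\bar\varepsilon(k+1)^{-a}$. Let the state at iteration $K$ be local, and let $\tau$ be the first later iteration at which it is not. Then*

$$E[Y_k;\,k<\tau\mid\mathcal F_K]\le C(\sigma^{k-K}Y_K+\bar\varepsilon_k),\qquad k\ge K,$$

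*where $C$ and $\sigma<1$ do not depend on $K$ or $\bar\varepsilon$.*

**Proof.** Call iteration $k$ *regular* if $r_k\in[1,1/\beta]$ and
$$\big|\log(r_k\beta^j/\|x_k\|)\big|\ge\tfrac14\log(1/\beta)\quad\text{for all integers } j.$$
Its conditional probability is bounded away from zero.

In a local state, $Y_k\le\tilde C_k-f_k+C\|g_k\|^2$. By (5), a regular iteration therefore has $t_k\ge c\sqrt{Y_k}$. It also has
$$\|x_{k+1}\|\ge\big|t_k-\|x_k\|\big|\ge(1-\beta^{1/4})t_k.$$

Suppose that iterations $k,\dots,k+M$ are regular and local. For $k<l\le k+M$ we obtain $t_l\|g_l\|\ge c\sqrt{Y_lY_{l-1}}\ge c(Y_l-\bar\varepsilon_k)$, where the last inequality uses (3). Then (2) and (3) give
$$f_{l+1}\le(1-c)Y_l+2\bar\varepsilon_k\le(1-c)Y_k+(M+2)\bar\varepsilon_k.$$
By (4), applied from iteration $k+1$,

$$Y_{k+M+1}\le(1-c\omega)Y_k+C\bar\varepsilon_k. \tag{21a}$$

For any block, regular or not, $Y_{k+M+1}\le Y_k+(M+1)\bar\varepsilon_k$. Hence the expectation in the statement contracts by a fixed factor over each block, up to the term $C\bar\varepsilon_k$. Iterate this bound, using $\sum_{l\le k}\sigma^{k-l}\bar\varepsilon_l\le C\bar\varepsilon_k$, and apply (3) inside the last block. ■

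## 4 Convergence to the global minimizer

We keep the local notation and begin with two deterministic lemmas. The first shows that two steps transfer a displacement along one eigenvector to all coordinates.

**Lemma 4.1.** *Suppose that A1–A2 hold, $\bar x\ne x^*$ and $\lambda_j>0$. There is $\theta_0>0$ with the following property. Let $0<|\xi|\le\theta\le\theta_0$ and $\|x-\xi u_j\|\le\theta|\xi|$. Then for at least half, in Lebesgue measure, of the pairs*
$$(s,\alpha)\in\Big[\frac1{4L},\frac1{2L}\Big]\times\Big[\frac{1-\theta}{\lambda_j},\frac1{\lambda_j}\Big],$$
*the point $y=G_\alpha(G_s(x))$ satisfies*
$$c\,\xi^2\le|[y]_i|\le C\theta|\xi|,\qquad i=1,\dots,n.$$
*Both steps satisfy the monotone Armijo condition, and $\|G_s(x)\|\ge|\xi|/4$.*

**Proof.** In this proof $o(1)$ refers to $\theta_0\to0$. Put $x'=G_s(x)$ and $\xi'=(1-s\lambda_j)\xi$. Then $|\xi'|\ge|\xi|/2$ and $x'=\xi'u_j+O(\theta|\xi|)$. Therefore
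$$y=(I-\alpha A)x'-\alpha q(x')=O(\theta|\xi|).$$

For fixed $\alpha$, the term $(I-\alpha A)x'$ is exactly affine in $s$. Also
$$[q(x')]_i=(1-s\lambda_j)^2\xi^2w_i+o(1)\,\xi^2,\qquad w_i=\tfrac12\nabla^3f(0)[u_i,u_j,u_j]\ne0.$$
So $[y]_i/\xi^2$ differs by $o(1)$ from a quadratic polynomial in $s$ with leading coefficient $h_i=-\alpha\lambda_j^2w_i$. Such a polynomial has modulus at most $2c$ on a set of measure at most $4\sqrt{c/|h_i|}$. Choose $c$ so that these $n$ sets cover at most half of the interval for $s$, and then choose $\theta_0$ small. Fubini's theorem gives the lower bound.

The first step satisfies the Armijo condition because $s\le1/L$. For the second,
$$f(x')=\big(\tfrac12+o(1)\big)\lambda_j\xi'^2,\qquad \alpha\|\nabla f(x')\|^2=(1+o(1))\lambda_j\xi'^2,\qquad f(y)=o(1)\,\xi'^2.$$
The condition follows from $\eta<1/2$. ■

Now let $\bar x$ be a local minimizer with $\lambda_{n-1}<\lambda_n$, and put $\kappa=\lambda_n/\lambda_1$. We say that the line search is *accurate at $\bar x$* if

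$$\beta(1-\eta)>\frac{\kappa}{\kappa+1}. \tag{7}$$

For any given $f$ satisfying A1–A2, this holds at all nonglobal local minimizers once $\beta$ is close to 1 and $\eta$ is small. We measure alignment with the leading eigenvector by
$$z(x)=\Big(\sum_{i<n}[x]_i^2\Big)^{1/2}\Big/\,|[x]_n|.$$

**Lemma 4.2.** *Suppose that A1 and (7) hold and that $R$ is small. There are $\alpha_*,c_1>0$ and $\sigma<1$ with the following properties.*

*1) For $\|x_k\|\le R$, every step size $\alpha\le\alpha_*/\beta$ satisfies the monotone Armijo condition. Consequently, either $r_k<\alpha_*\|g_k\|$ and $t_k=r_k$, or $\alpha_k\ge\alpha_*$.*

*2) If $\alpha\ge\alpha_*$ and $\|x\|(1+z(x))\le c_1$, then*
$$z(G_\alpha x)\le\sigma z(x)+C\|x\|,\qquad |[G_\alpha x]_n|\ge c\alpha|[x]_n|.$$

**Proof.** By (7) we can choose $L'>\lambda_n$ such that $\alpha_*:=2\beta(1-\eta)/L'>2/(\lambda_1+\lambda_n)$. For small $R$, the Hessian is bounded by $L'I$ along all steps with $\alpha\le2/L'$. This proves 1).

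For $\alpha\ge\alpha_*$ put $m=\alpha\lambda_n-1$, so that $m\ge c\alpha$. For $i<n$,
$$\alpha\lambda_i-1\le\frac{\lambda_{n-1}}{\lambda_n}\,m,\qquad 1-\alpha\lambda_i\le1-\alpha_*\lambda_1<\alpha_*\lambda_n-1\le m.$$
Hence $|1-\alpha\lambda_i|\le\sigma_0m$ for a fixed $\sigma_0<1$. Write $z=z(x)$ and $e=\|x\|(1+z)$. Since $\|q(x)\|\le Ce|[x]_n|$, we get
$$|[G_\alpha x]_n|\ge m(1-Ce)|[x]_n|,\qquad z(G_\alpha x)\le\frac{\sigma_0z+Ce}{1-Ce}.$$
As $e\le\|x\|+c_1z$, statement 2) follows for small $c_1$. ■

In the rest of this section A1–A3 hold, $\varepsilon_k=\bar\varepsilon(k+1)^{-a}$, and $\bar x\ne x^*$ is stationary. We start from a local state at a large iteration $K$ and put $\delta=\sqrt{\varepsilon_K}$. Thus $\log(1/\delta)$ has the order of $\log K$. The symbol $o(1)$ now refers to $K\to\infty$, uniformly in the state. All constructions last $O(\log K)$ iterations. During them $\varepsilon_k\ge\delta^2/2$, so every length $t\le\delta/\sqrt L$ is accepted.

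If $\delta^3\le\|x_k\|\le R$, then A3 shows that the conditional density of $r_k/\|g_k\|$ is at least $c\log^{-b}(1/\delta)=\delta^{o(1)}$ on any fixed compact subinterval of $(0,\infty)$. We can therefore *prescribe* a bounded number of successive step sizes to lie in a set $S$, provided that they are accepted. The probability is at least $|S|\delta^{o(1)}$. Similarly, prescribing $r_k\in[c\delta,c'\delta]$ with fixed $c<c'$ costs a factor $\delta^{o(1)}$. Our aim is to reach a nonlocal state, so every construction stops when this happens.

**Lemma 4.3.** *Fix $\gamma\in(0,1]$ and put $\theta=\delta^\gamma$. With conditional probability at least $\delta^{n\gamma+o(1)}$, within $O(\log K)$ iterations the method reaches either a nonlocal state, or a state with $Y\le C\delta^2$ and one of the properties*

$$\|\Pi x\|\ge c\theta\delta, \tag{8}$$

$$c\delta^2\le|[x]_i|\le C\theta\delta\quad\text{for all } i. \tag{9}$$

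**Proof.** By Lemma 3.2 and Markov's inequality, with probability at least $1/2$ we reach a nonlocal state or $Y\le C\delta^2$ within $O(\log K)$ iterations. Only a bounded number of steps follow, so the bound on $Y$ persists with a larger constant. Let $\rho=c_0\delta$, where the small constant $c_0$ is chosen below.

While $\|x\|>\rho$ and $f(x)\ge-\delta^2$, prescribe $\alpha\in[1/(2L),1/L]$. Each such step lowers $f$ by at least $c\rho^2$, so there are only boundedly many. If we reach $f(x)<-\delta^2$, then (6) gives (8). Otherwise we reach $\|x\|\le\rho$. Prescribe $r\in[2\rho,3\rho]$. This length is accepted and leads to
$$\rho\le\|x\|\le4\rho.$$

If now $\|\Pi x\|\ge\theta\rho$, we have (8). If not, the largest coordinate $[x]_j$ has $\lambda_j>0$. For every $i\ne j$ with $\lambda_i>0$, prescribe one step with $\alpha\in[(1-\theta)/\lambda_i,1/\lambda_i]$. These steps have length $O(\rho)$, with a constant independent of $c_0$. They are therefore accepted if $c_0$ is small.

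Up to an error $O(\rho^2)$, these steps multiply $x$ by a bounded diagonal matrix. Its entries at the chosen indices $i$ are $O(\theta)$. Its $j$th entry is bounded away from zero, because the eigenvalues are simple. The same is true of the $j$th entry of every partial product, so the norms stay above $c\delta$. Since $\theta\ge\delta$, the resulting point is
$$\xi u_j+O(\theta|\xi|),\qquad c\delta\le|\xi|\le C\delta.$$

Lemma 4.1, with $C\theta$ in place of $\theta$, now gives (9). At most $n$ step sizes were prescribed with precision of order $\theta$, which proves the probability bound. ■

**Lemma 4.4.** *Let $\bar x$ be a local minimizer. From a local state with*

$$c\delta^2\le|[x]_i|\le C\delta^2\log K\quad\text{for all } i, \tag{10}$$

*a nonlocal state is reached within $n+1$ iterations with conditional probability at least $\delta^{o(1)}$.*

**Proof.** Put
$$v=-A^{-1}x^*,\qquad \nu=\frac1{\log K},\qquad \pi_i=\prod_{l\ne i}\Big(1-\frac{\lambda_i}{\lambda_l}\Big)\ne0.$$
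For $i=1,\dots,n$, in this order, prescribe the step size $(1-h_i)/\lambda_i$, where
$$\big|h_i\pi_i[x]_i-\nu\delta^2[v]_i\big|\le\nu^2\delta^2.$$
By (10), $h_i=O(\nu)$, and $h_i$ ranges over an interval of length at least $c\nu^3$. The steps have length $O(\delta^2\log K)$ and are accepted. The last coordinate keeps the norm above $c\delta^2$ until the final step. Hence this event has probability at least $\delta^{o(1)}$.

The linear parts of the steps multiply coordinate $i$ by $h_i\pi_i(1+O(\nu))$. The resulting point is therefore
$$y=\nu\delta^2\big(v+O(\nu)\big)+O(\delta^4\log^2K).$$
Since $-Av=x^*$, the steepest descent direction at $y$ equals $x^*/\|x^*\|+o(1)$.

With a fixed positive probability, the next trial length is so close to $\|x^*\|$ that the trial point has value at most $f(x^*)/2<0$. The reference value is nonnegative and the Armijo term is $o(1)$, so this point is accepted. It lies outside the ball of radius $R$, on which $f\ge0$. ■

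**Lemma 4.5.** *Fix $\gamma\in(0,1/2]$. From any local state at iteration $K$, a nonlocal state is reached within $O(\log K)$ iterations with conditional probability at least*

*1) $\delta^{n\gamma+o(1)}$, if $\bar x$ is not a local minimizer;*

*2) $\delta^{n+o(1)}$, if $\bar x$ is a local minimizer;*

*3) $\delta^{1+n\gamma+o(1)}$, if $\bar x$ is a local minimizer at which (7) holds.*

**Proof.** 1) Apply Lemma 4.3. With $\mu=\min_i|\lambda_i|$, every step from a local state satisfies

$$\|\Pi x_{k+1}\|\ge(1+\alpha_k\mu)\|\Pi x_k\|-\alpha_k\|q(x_k)\|. \tag{11}$$

In case (8) we already have $\|\Pi x\|\ge c\delta^{2-\gamma}$. In case (9), prescribe $r\in[\delta/(2\sqrt L),\delta/\sqrt L]$. Then $\alpha\ge c/\theta$, while $\|\Pi x\|\ge c\delta^2$ and $\|q(x)\|\le C\theta^2\delta^2$. So (11) again gives $\|\Pi x\|\ge c\delta^{2-\gamma}$.

During the next $O(\log K)$ iterations, (3) gives $Y_k\le C\delta^2\log K$. By (6) and induction, while the state is local,
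$$\|q(x_k)\|\le C\big(Y_k+\|\Pi x_k\|^2\big)\le\tfrac\mu2\|\Pi x_k\|,$$
provided that $R$ is small and $K$ is large. Thus $\|\Pi x_{k+1}\|\ge(1+\alpha_k\mu/2)\|\Pi x_k\|$. Whenever $r_k\ge1$, we have $\alpha_k\ge c$ by (5). This event has a fixed positive probability at each iteration. With probability at least $1/2$, the norm therefore exceeds $R$ within $O(\log K)$ iterations.

2) Here $\Pi=0$. Lemma 4.3 with exponent 1 gives (10), and Lemma 4.4 applies.

3) Lemma 4.3 gives (9), and hence $z(x)\le C\theta/\delta$. Require the next $\ell=\lceil C'\log K\rceil$ trial lengths to exceed $\sqrt\delta$, where $C'$ is a large constant. Since $b>2$, this has probability at least
$$(1-C\log^{1-b}K)^\ell\ge1/2.$$

While the state is local, (3) and (6) give $\|x_k\|\le\bar\delta:=C\delta\sqrt{\log K}$. So all these steps have $\alpha_k\ge\alpha_*$, by Lemma 4.2. Since $\bar\delta(1+C\theta/\delta)\to0$, the second part of that lemma applies inductively and gives
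$$z(x_{k+1})\le\sigma z(x_k)+C\bar\delta.$$
For large $C'$, the last two points of this run have $z\le C\bar\delta$. In the last step, Lemma 4.2 and (5) give
$$|[x_{k+1}]_n|\ge c\alpha_k|[x_k]_n|\ge ct_k\ge c\delta.$$

Apply Lemma 4.1 with $j=n$ and precision $C\bar\delta$. This costs a factor $\delta^{1+o(1)}$ and yields (10). Lemma 4.4 completes the proof. ■

We can now state the main result.

**Theorem 4.1.** *Suppose that A1–A3 hold and $\varepsilon_k=\bar\varepsilon(k+1)^{-a}$ with $\bar\varepsilon>0$. Assume that either*

*1) $0<a<2/n$, or*

*2) $0<a<2$ and (7) holds at every nonglobal local minimizer.*

*Then, for each of the three reference values and every nonstationary $x_0$, almost surely*
$$x_k\to x^*\qquad\text{and}\qquad f(x_k)-f(x^*)=O(k^{-a}\log k).$$
*The constant in the last bound is random.*

**Proof.** Fix a stationary point $\bar x\ne x^*$. Divide the iterations into blocks with endpoints $K_{i+1}=K_i+\lceil\log^2K_i\rceil$, starting from a large $K_0$. Choose $\gamma$ small in Lemma 4.5. Under either hypothesis there is $\chi<1$ such that block $i$, endpoints included, contains a nonlocal state with conditional probability at least $K_i^{-\chi}$.

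Since $K_i=O(i\log^2i)$, the series $\sum_iK_i^{-\chi}$ diverges. By Lévy's lemma, nonlocal states occur infinitely often almost surely. Thus the limit in Theorem 3.1 is almost surely not $\bar x$. There are finitely many stationary points, so the limit is $x^*$.

For the rate, use the local notation at $x^*$ and the blocks of length $M+1$ from the proof of Lemma 3.2. Let $k_i$ be the starting iterations of the blocks in which every iteration is regular. By the Borel–Cantelli lemma, eventually $k_{i+1}-k_i\le C\log k_i$. Then (21a) and (3) give
$$Y_{k_{i+1}}\le(1-c\omega)Y_{k_i}+C\varepsilon_{k_i}\log k_i$$
for large $i$. Since $k_{i+1}/k_i\to1$, it follows that $Y_k=O(\varepsilon_k\log k)$. ■

For $a>1$, inequality (3) gives $\sup_{l\ge k}f_l\le\tilde C_k+O(k^{1-a})$. Late iterates therefore cannot climb a barrier of fixed height. They leave a nonglobal basin by a long step to a lower point.

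The theorem also applies to variable sample size schemes that eventually use the full sample, as the scheme of [11] is designed to do.

**Corollary 4.1.** *Fix a sample, and let the hypotheses of Theorem 4.1 hold for $f=\hat f_{N_{\max}}$. Let iteration $k$ apply S1–S3 to $\hat f_{N_k}$, with $N_k$ determined by the past. Then $x_k$ converges to the global minimizer of $\hat f_{N_{\max}}$ almost surely on the event that $N_k=N_{\max}$ and $g_k\ne0$ for all large $k$.*

**Proof.** Only (3) and (4) were used for the reference value. The theorem therefore holds for a run started at any iteration $q$, from a nonstationary point, with any stored function values. Apply it to the run that uses $N_{\max}$ from iteration $q$ onward, and take the union over $q$. ■

## 5 Convergence to a nonglobal minimizer

We now show that a smaller tolerance can trap the same method, although it keeps trying long steps.

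**Theorem 5.1.** *Suppose that A1 and A3 hold. Let $\bar x$ be a nondegenerate local minimizer with $\lambda_{n-1}<\lambda_n$ at which (7) holds, and assume that*

$$f(\bar x+su_n)>f(\bar x)\quad\text{for all } s\ne0. \tag{12}$$

*Let $0\le\varepsilon_k\le\bar\varepsilon(k+1)^{-2}$, and use any of the three reference values. There is $c_2>0$ such that $P(x_k\to\bar x)>0$ whenever*
$$0<\|x_0-\bar x\|^2\le c_2|u_n^T(x_0-\bar x)|.$$
*This probability tends to one as $\|x_0-\bar x\|$, $z(x_0-\bar x)$ and $\bar\varepsilon$ tend to zero.*

**Proof.** We use the local notation and write $z_k=z(x_k)$.

There are small $\bar y>0$ and $\bar z\in(0,1]$ with the following property. If $0<\|x\|\le R$, $f(x)\le\bar y$ and $z(x)\le\bar z$, then all points of the line $x+\mathbb R\nabla f(x)$ with value at most $\bar y$ have norm at most $R$. Otherwise coercivity would give a limit point on $\mathbb Ru_n$, of norm at least $R$ and value at most zero, contradicting (12). We fix $\bar z$ and decrease $\bar y$ as needed.

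Start at an iteration $K$ with
$$\|x_K\|\le R,\qquad z_K\le\bar z,\qquad Y_K+\sum_{k\ge K}\varepsilon_k\le\bar y.$$
Let $T$ be the first later iteration with $z_T>\bar z$. By (3) and the property above, all states up to $T$ are local and satisfy $\|x_k\|^2\le CY_k\le C\bar y$. Conditionally on $\mathcal F_K$, Lemma 3.2 gives

$$E[\|x_k\|^2;\,k<T]\le C\big(\sigma^{k-K}Y_K+\bar\varepsilon(k+1)^{-2}\big). \tag{13}$$

Let $k<T$, and put $w_k=z_k+\|x_k\|$ and $\ell_k=\log(1/\|x_k\|)$. Call the step *short* if $r_k<\alpha_*\|g_k\|$. By Lemma 4.2, any other step satisfies
$$z_{k+1}\le\sigma z_k+C\|x_k\|\le\bar z$$
when $\bar y$ is small. For a short step,
$$z_{k+1}\le\frac{Cw_k}{|1-\alpha_k/\hat\alpha_k|},\qquad \hat\alpha_k=\frac{[x_k]_n}{[g_k]_n}\in\Big[\frac1{2\lambda_n},\frac2{\lambda_n}\Big].$$

By A3, a short step has conditional probability at most $C\ell_k^{1-b}$. For $u\le1/2$, a short step with $|1-\alpha_k/\hat\alpha_k|\le u$ has conditional probability at most $Cu\ell_k^{-b}$. Hence, for every $v>0$,

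$$P(\text{short step},\ z_{k+1}>v\mid\mathcal F_k)\le C\ell_k^{1-b}\min\{1,w_k/v\}. \tag{14}$$

The integral of the right side over $0<v<\bar z$ is at most $C\ell_k^{2-b}w_k$, because $w_k\ge\|x_k\|$. Since $b>2$, this is at most $(1-\sigma)w_k/2$ for small $\bar y$. Therefore
$$E[z_{k+1};\,k+1<T\mid\mathcal F_k]\le\tfrac{1+\sigma}2z_k+C\|x_k\|.$$
Together with (13), this yields, for some $\sigma_1<1$,

$$E[w_k;\,k<T]\le C\Big(\sigma_1^{k-K}\big(z_K+\sqrt{Y_K}\big)+\frac{\sqrt{\bar\varepsilon}}{k+1}\Big). \tag{15}$$

Only a short step can end at $T$. By (14),
$$P(T=k+1)\le CE[\ell_k^{1-b}w_k;\,k<T].$$
Put $l=k-K$. On the event $\|x_k\|\le(l+2)^{-1/4}$ we have $\ell_k\ge\frac14\log(l+2)$ and use (15). We bound the probability of the complementary event by (13) and Markov's inequality. Summation gives

$$P(T<\infty)\le C\big(z_K+\sqrt{Y_K}\big)+C\sum_{l\ge0}\left(\frac{\sqrt{\bar\varepsilon}}{(K+l+1)\log^{b-1}(l+2)}+\frac{\bar\varepsilon\sqrt{l+2}}{(K+l+1)^2}\right). \tag{16}$$

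The series converges because $b>2$. It tends to zero as $\bar\varepsilon\to0$, and also as $K\to\infty$. On $\{T=\infty\}$, (13) gives $\sum_k\|x_k\|^2<\infty$ almost surely, so $x_k\to0$. Taking $K=0$ proves the last assertion.

Finally, let $\bar\varepsilon$ be arbitrary and let $x_0$ be as in the statement, so that $\|x_0\|(1+z_0)\le2c_2$. For each $K$, with positive probability the first $K$ trial step sizes lie in $[\alpha_*,\alpha_*/\beta]$. By Lemma 4.2 they satisfy the monotone Armijo condition. For small $c_2$ the iterates stay in the local ball, $f_k$ decreases geometrically, and $\|x_k\|\le C\|x_0\|$. The second part of Lemma 4.2 then applies inductively, and $z_K\to0$ as $K\to\infty$. By (4), also $Y_K\to0$. These limits are uniform over the prescribed step sizes. For large $K$ the right side of (16) is smaller than one, which proves the first assertion. ■

Combining Theorems 4.1 and 5.1 gives the exact threshold.

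**Corollary 5.1.** *Suppose that A1–A3 hold, that (7) holds at every nonglobal local minimizer, and that at least one such minimizer satisfies (12). Let $\varepsilon_k=\bar\varepsilon(k+1)^{-a}$ with $\bar\varepsilon,a>0$. Then Algorithm 1 converges almost surely to the global minimizer from every nonstationary starting point if and only if $a<2$. With $\varepsilon_k=0$ it does not have this property, for any of the three reference values.*

These hypotheses hold on a nonempty open set of functions whenever $\beta(1-\eta)>1/2$. Choose $0<\lambda_1<\dots<\lambda_n$ satisfying (7), and put
$$f(x)=\psi([x]_1)+\frac12\sum_{i\ge2}\lambda_i[x]_i^2.$$
Here $\psi$ is a smooth double well, quadratic outside a compact interval, with three nondegenerate stationary points. Its higher minimum is at zero, with $\psi''(0)=\lambda_1$. The origin is the only nonglobal local minimizer of $f$, and it satisfies (7) and (12). These properties persist under small $C^3$ perturbations, and an open dense set of the perturbations satisfies A2.

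## 6 Conclusions

For a generic smooth coercive function, random trial lengths and a slowly decaying tolerance make steepest descent converge to the global minimizer. When the line search is accurate in the sense of (7), the critical decay of the tolerance is $k^{-2}$ in every dimension. Finite memory in the reference value does not change this threshold. Since the same trial lengths fail with the monotone rule, the gain is due to nonmonotonicity. This does not contradict the experiments in [11], which used deterministic unit trial steps and stopped at a fixed gradient tolerance.

The results are asymptotic and assume exact arithmetic. Their constants depend on $f$ and may be extremely large, and we make no claim of practical efficiency. Sharpness is proved only under (7) and for trial lengths satisfying A3. The exact threshold for coarser backtracking, including $\beta=1/2$, remains open, as does the corresponding question for quasi-Newton directions.

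## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math. 11 (1959), pp. 1–16.*

[2] J. M. Altschuler, P. A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, *arXiv:2412.05790, 2024.*

[3] D. P. Bertsekas, Nonlinear Programming, *2nd edition, Athena Scientific, 1999.*

[4] A. Damian, E. Nichani, J. D. Lee, Self-stabilization: the implicit bias of gradient descent at the edge of stability, *International Conference on Learning Representations, 2023.*

[5] R. Fletcher, A limited memory steepest descent method, *Math. Program. 135 (2012), pp. 413–436.*

[6] L. Galli, C. Fox, W. Bartolomaeus, M. Schmidt, H. Rauhut, Flatland: the adventures of gradient descent with large step sizes, *arXiv:2606.06722, 2026.*

[7] S. B. Gelfand, S. K. Mitter, Recursive stochastic algorithms for global optimization in $\mathbb R^d$, *SIAM J. Control Optim. 29 (1991), pp. 999–1018.*

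[8] G. N. Grapiglia, E. W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, *Numer. Algorithms 87 (2021), pp. 779–796.*

[9] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal. 23 (1986), pp. 707–716.*

[10] B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res. 13 (1988), pp. 311–329.*

[11] N. Krejić, N. Krklec Jerinkić, Nonmonotone line search methods with variable sample size, *Numer. Algorithms 68 (2015), pp. 711–739.* Equation numbers refer to the preprint of April 21, 2014.

[12] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht, Gradient descent converges to minimizers, *arXiv:1602.04915, 2016.*

[13] D. H. Li, M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optim. Methods Softw. 13 (2000), pp. 181–201.*

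[14] A.-A. Muşat, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, *arXiv:2507.13804, 2025.*

[15] M. Raydan, B. F. Svaiter, Relaxed steepest descent and Cauchy-Barzilai-Borwein method, *Comput. Optim. Appl. 21 (2002), pp. 155–167.*

[16] F. J. Solis, R. J.-B. Wets, Minimization by random search techniques, *Math. Oper. Res. 6 (1981), pp. 19–30.*

[17] D. Williams, Probability with Martingales, *Cambridge University Press, 1991.*

[18] H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim. 14 (2004), pp. 1043–1056.*
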